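# Testing for martingale structure against Gaussian spectral alternatives: minimax rates and the cost of the periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether $N$ observations are martingale differences with bounded $p$th moment, with no further restriction on their volatility. The alternatives are stationary Gaussian processes with spectral density bounded above and below. Their autocovariances vanish beyond a lag $K\le c_0N$, and those at positive lags have Euclidean norm at least $\rho$. We find the order of the smallest detectable $\rho$ for every $p>1$. For $p\ge2$ it is $K^{1/4}N^{-1/2}$, as if the null hypothesis were Gaussian white noise.

For $p\ge2$, tests that use only the periodogram at the Fourier frequencies need $\rho$ of order at least $\min\{(K/N)^{1-2/p},N^{-1/4}\}$. For $8/3\le p\le4$ this order is attained, without knowledge of $K$, by an order selection rule combined with one quartic statistic. In particular, with four moments and Sobolev smoothness $s>1/2$, the best periodogram test has the estimation rate $N^{-s/(2s+1)}$, while the best test has the rate $N^{-2s/(4s+1)}$. Finally, tests based on the first $H$ ordinary sample autocovariances, with $K\le H\le c(N/\log N)^{1/2}$, need $\rho$ of order at least $(K/N)^{1/2}$ even when the volatility is nearly constant.

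*AMS subject classification.* Primary: 62G10. Secondary: 62M15, 60G42.

*Key words and phrases:* conditional heteroscedasticity, martingale differences, minimax testing, order selection, periodogram.

## 1 Introduction

### 1.1 Outline

The increments of a square integrable martingale are uncorrelated. A natural way to test for martingale structure is therefore to check whether the sample spectrum is flat; see Durlauf (1991) and Anderson (1993). Antoniadis, Gijbels and Grégoire (1997) propose to treat this as a test for Gaussian white noise, and to reject when a model selection criterion retains at least one coefficient. Their theory keeps the dimension of the model fixed, and they note this limitation.

Once the dimension grows, three questions arise. Is the martingale hypothesis as easy to test as Gaussian white noise? Does the sample spectrum contain the information needed to do so? And is model selection a good way to use that information? With four moments and Gaussian alternatives we answer all three at the level of rates. The martingale hypothesis costs nothing. Reducing the data to the periodogram costs a power of $N$ for smooth spectra. After that reduction, an order selection test is optimal for such spectra.

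For a Gaussian null hypothesis, minimax tests on a spectral density go back to Ingster (1993) and Ermakov (1994). For smooth Gaussian spectra, Golubev, Nussbaum and Zhou (2010) justify the reduction to a white noise model.

For dependent null hypotheses, most work derives limit laws under conditions on the dependence. Deo (2000) corrects spectral tests for conditional heteroscedasticity, and Escanciano and Lobato (2009) select the order of a corrected portmanteau statistic. Shao (2011) shows that the test of Hong (1996), whose number of lags diverges, needs no correction under short memory conditions. The work closest to ours is Guay, Guerre and Lazarová (2013), who obtain an adaptive rate-optimal white noise test under moment and weak dependence conditions. We require the level to hold over all martingale differences that obey one moment bound. We know of no earlier minimax rates for this hypothesis, either for all tests or for periodogram tests.

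Section 1.2 fixes the hypotheses and Section 2 defines two tests. The rates are stated in Section 3 and applied in Section 4. Section 5 lists what remains open, and the Appendix contains the proofs.

### 1.2 Hypotheses and sample spectrum

Let $1<p<\infty$, let $\kappa_p$ be the $L^p$ norm of a standard normal variable, and fix $\kappa>\kappa_p$. The null hypothesis $\mathcal M_p$ consists of all laws of $(y_1,\dots,y_N)$ such that

$$E(y_t\mid y_1,\dots,y_{t-1})=0,\qquad E|y_t|^p\le\kappa^p,\qquad t=1,\dots,N. \tag{1.1}$$

By a *volatility model* we mean a process $y_t=\sigma_t\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the whole sequence $(\sigma_t)$. When integrable, it is a martingale difference sequence.

For a centered stationary process put

$$r_h=Ey_ty_{t+h},\qquad f(\omega)=\sum_{h\in\mathbb Z}r_he^{ih\omega},\qquad |r|^2=\sum_{h\ge1}r_h^2 .$$

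The alternative $\mathcal A(K,\rho)$ consists of the centered stationary Gaussian processes with

$$\tfrac12\le f\le2,\qquad r_h=0\ \text{ for } h>K,\qquad |r|\ge\rho. \tag{1.2}$$

Alternatives of infinite order are treated in Section 4.1.

The *periodogram* is the vector with entries

$$I_j=|d_j|^2,\qquad d_j=N^{-1/2}\sum_{t=1}^Ny_te^{-it\omega_j},\qquad \omega_j=2\pi j/N,\quad 0\le j<N.$$

It carries the same information as the circular autocovariances

$$\tilde r_h=N^{-1}\sum_{t=1}^Ny_ty_{t+h\ (\mathrm{mod}\ N)}=N^{-1}\sum_jI_j\cos h\omega_j .$$

The ordinary sample autocovariances are $\hat r_h=N^{-1}\sum_{t\le N-h}y_ty_{t+h}$.

Fix $0<\alpha<1/2$. A test *separates at* $\rho$ if its level is at most $\alpha$ on $\mathcal M_p$ and its power is at least $1-\alpha$ on $\mathcal A(K,\rho)$. Let $\rho_{\rm all}$ be the infimum of the $\rho$ at which some test separates. Define $\rho_{\rm per}$ in the same way for tests based on the periodogram, and $\rho_H$ for tests based on $\hat r_0,\dots,\hat r_H$. Randomized tests are allowed.

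Throughout, $N$ is sufficiently large and $1\le K\le c_0N$, where $c_0\le1/8$ is a small constant. Constants, including those implied by $\asymp$, may depend on fixed parameters such as $p,\kappa,\alpha$, but never on $N$, $K$ or $H$.

## 2 Two testing procedures

The first test estimates a linear predictor early in the sample and places bounded bets on it later. Let $m=\lfloor N/4\rfloor$ and $\check r_h=m^{-1}\sum_{t\le m}y_ty_{t+h}$ for $1\le h\le K$. Let $u=\check r/|\check r|$, or a fixed unit vector if $\check r=0$. Put

$$G=\frac1m\sum_{t=N-m+1}^Ny_t\sin\Big(\sum_{h=1}^Ku_hy_{t-h}\Big),\qquad \delta=N^{-1+1/\min(p,2)} .$$

For a constant $\lambda$, the test rejects when

$$G>\lambda\delta. \tag{2.1}$$

Testing predictability through trading profits is an idea found in Anatolyev and Gerko (2005). For sample splitting see Kim and Ramdas (2024) and, in time series, Tao, Jiang and Shao (2026). Because the bets are bounded, the level requires nothing beyond (1.1).

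The second test uses only the periodogram. Put $\gamma=1-2/p$, and let $\hat k$ be the smallest maximizer over $0\le k\le N/2$ of

$$\sum_{h=1}^k\tilde r_h^2-\lambda(k/N)^{2\gamma}. \tag{2.2}$$

For $p=4$ the penalty is linear in $k$, as in Shibata (1976) and Eubank and Hart (1992). We also use

$$D=\frac1N\sum_jI_j^2-2\Big(\frac1N\sum_jI_j\Big)^2,$$

an unnormalized form of the statistic of Milhøj (1981). The test rejects when

$$\hat k\ge1\qquad\text{or}\qquad D>\lambda N^{-1/2}. \tag{2.3}$$

It does not depend on $K$.

## 3 Separation rates

We begin with unrestricted tests.

**Theorem 1.** *For every $1<p<\infty$,*

$$\rho_{\rm all}\asymp\psi_{\rm all}:=\max\{\delta,\ \delta^{1/2}(K/N)^{1/4}\},$$

*and the test (2.1) attains this order for a suitable $\lambda$. For $p\ge2$ the rate is $K^{1/4}N^{-1/2}$, and the lower bound already holds for the null hypothesis of standard Gaussian white noise.*

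Now consider the periodogram. Add to white noise a short burst of independent noise, lasting $K+1$ time units. The result is a volatility model. The burst has a periodogram of its own, which is a random trigonometric polynomial of degree $K$. Once phases are discarded, this polynomial is hard to tell from a genuine feature of the spectral density. The next theorem makes this precise for the joint law of all ordinates.

**Theorem 2.** *Let $2\le p<\infty$, $\gamma=1-2/p$ and*

$$\psi_{\rm per}:=\min\{(K/N)^\gamma,\ N^{-1/4}\}.$$

*For every $\eta>0$ there is $c>0$ with the following property. For each $N$ and $K$ there is a stationary ergodic volatility model $P\in\mathcal M_p$ such that every periodogram test $\phi$ satisfies*

$$E_P\phi\ \ge\inf_{Q\in\mathcal A(K,\,c\psi_{\rm per})}E_Q\phi-\eta. \tag{3.1}$$

*If $\gamma$ is replaced by $1$ in $\psi_{\rm per}$, one can also require $1\le\sigma_t^2\le1+\eta$.*

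For $8/3\le p\le4$ no martingale is more misleading than this burst, however its volatility reacts to the past.

**Theorem 3.** *Let $8/3\le p\le4$. There are constants $\lambda$ and $B$ such that the test (2.3) separates at $B\psi_{\rm per}$, simultaneously for all $K\le c_0N$.*

Taking $\eta<1-2\alpha$ in (3.1) gives the exact rate.

**Corollary 1.** *For $8/3\le p\le4$ we have $\rho_{\rm per}\asymp\psi_{\rm per}$. In particular, for $p=4$,*

$$\rho_{\rm all}^2\asymp\frac{\sqrt K}{N},\qquad \rho_{\rm per}^2\asymp\frac{\min(K,\sqrt N)}{N}.$$

The bursts used for $p\le4$ can have large variance. For tests with a moderate number of lags, the loss found at $p=4$ already occurs with arbitrarily mild volatility.

**Theorem 4.** *Let $0<a\le1/2$ and $\eta>0$. There are $c,c_1>0$ with the following property. If $K\le H\le c_1(N/\log N)^{1/2}$, there is a stationary ergodic volatility model $P$ with $|\sigma_t^2-1|\le a$ such that every test $\phi$ based on $\hat r_0,\dots,\hat r_H$ satisfies*

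$$E_P\phi\ \ge\inf_{Q\in\mathcal A(K,\,c\sqrt{K/N})}E_Q\phi-\eta .$$

*For $p\ge4$ and $c_1$ small enough, $\rho_H\asymp(K/N)^{1/2}$ in this range of $K$ and $H$.*

## 4 Applications

### 4.1 Testing against smooth spectral densities

Fix $s>1/2$ and $R>0$. In (1.2), replace the condition that $r_h=0$ for $h>K$ by

$$\sum_{h\ge1}h^{2s}r_h^2\le R^2. \tag{4.1}$$

**Corollary 2.** *For these Gaussian alternatives,*

$$\rho_{\rm all}\asymp\max\{\delta,\ (\delta^2/N)^{s/(4s+1)}\}\quad(p>1),\qquad 
\rho_{\rm per}\ge c\min\{N^{-\gamma s/(\gamma+s)},\ N^{-1/4}\}\quad(p\ge2).$$

*For $8/3\le p\le4$ the second bound is attained, up to a constant, by the test (2.3), which depends on neither $s$ nor $R$.*

Table 1. Separation rates under (4.1).

| Moments | All tests | Periodogram tests |
|---|---|---|
| $p=4$ | $N^{-2s/(4s+1)}$ | $N^{-s/(2s+1)}$ |
| $p=8/3$ | $N^{-2s/(4s+1)}$ | $N^{-1/4}$ |
| $2\le p<8/3$ | $N^{-2s/(4s+1)}$ | no faster than $N^{-1/4}$ |

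For $p=4$ the proof uses only the event $\hat k\ge1$. Thus plain order selection, which does not reach the testing rate in Gaussian noise, is optimal and adaptive among periodogram tests of the martingale hypothesis. If only square integrability is assumed, no amount of smoothness lets a periodogram test improve on $N^{-1/4}$.

### 4.2 Tests calibrated by limit theorems

The null law in Theorem 2 changes with $N$. One might hope to escape the bound by asking only for the correct asymptotic level under each fixed martingale. This is not possible if nonstationary martingales are allowed.

**Corollary 3.** *Let $p\ge2$, $K=K_N$ and $\rho_N=o(\psi_{\rm per})$. Suppose that the periodogram tests $\phi_N$ have power tending to one uniformly on $\mathcal A(K_N,\rho_N)$. Then there is a single volatility model $(y_t)_{t\ge1}$, not necessarily stationary, which satisfies (1.1) for all $t$ and under which $\limsup_NE\phi_N=1$.*

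### 4.3 Portmanteau and wavelet tests

Theorem 4 applies to the statistic of Box and Pierce (1970) and to weighted versions of it with at most $H$ lags, whatever critical values they use.

It also applies to the procedure in Section 4.3 of Antoniadis, Gijbels and Grégoire (1997). When the null spectrum is flat, their standardized sine coefficients are proportional to the sample autocorrelations $\hat r_h/\hat r_0$. Suppose that $H$ of them are used, with $K\le H\le c_1(N/\log N)^{1/2}$. Then no choice of basis or penalty gives a test that is valid on $\mathcal M_p$ and has a rate better than $(K/N)^{1/2}$. For $p\ge2$ the test (2.1) improves on this by the factor $K^{1/4}$.

## 5 Discussion

Our lower bounds are compatible with the robustness theorem of Shao (2011). There the memory of the volatility is short compared with the number of lags. Here the two are of the same order. Tests studentized by the sums $\sum_ty_t^2y_{t+h}^2$, such as that of Deo (2000), use information outside the sample spectrum, and Theorems 2 and 4 do not restrict them.

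Several questions are not settled here.

- We have not determined $\rho_{\rm per}$ for $p<8/3$.
- For $p>4$, Theorem 3 with four moments gives the upper bound $C\min\{(K/N)^{1/2},N^{-1/4}\}$. Theorem 2 matches it when $K\ge N^{1-1/(4\gamma)}$, and does so with bounded volatility when $K\ge N^{3/4}$. Theorem 4 suggests that it is sharp for all $K$, but we have no proof.
- The ordinary autocovariances at all $N$ lags contain more information than the periodogram at the Fourier frequencies. Tests using all of them are not covered by Theorems 2 and 4.
- Power is established only against Gaussian alternatives. The critical values depend on $p$ and $\kappa$, and we have not optimized constants.

## 6 Appendix: Proofs

We write $|x|_q$ for the $\ell^q$ norm of a vector, with $|x|=|x|_2$. We write $\|g\|_q$ for the norm of a function on the circle with normalized measure, and $\|A\|_{(q)}$ for the Schatten norm of a matrix. Total variation, Kullback–Leibler and chi-square divergences satisfy $2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$. We use the following known facts.

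**(F1)** Two normal laws with equal means, and with covariances $\Sigma,\Sigma'$ whose eigenvalues lie in a fixed compact subset of $(0,\infty)$, satisfy $\mathrm{KL}\le C\|\Sigma-\Sigma'\|_{(2)}^2$. If $y\sim\mathcal N(0,\Sigma)$, then $\mathrm{Var}(y^TAy)\le2\|\Sigma\|_{(\infty)}^2\|A\|_{(2)}^2$.

**(F2)** Let $W$ be a polynomial of degree two in Gaussian variables, or in independent signs, uniform phases and their conjugates. Then $(E|W|^q)^{1/q}\le(q-1)(E|W|^2)^{1/2}$ for $q\ge2$ (Bonami, 1970; Weissler, 1980). A nonzero, nonnegative polynomial $W$ of degree at most four in Gaussian variables satisfies $\mathrm{pr}(W\le xEW)\le Cx^{1/4}$ (Carbery and Wright, 2001).

**(F3)** A trigonometric polynomial of degree $K$ satisfies Nikolskii's inequality $\|g\|_\infty\le CK^{1/4}\|g\|_4$. For independent signs or standard normal variables $\xi_h$, the Salem–Zygmund inequality gives $E\|\sum_{h\le K}b_h\xi_h\cos h\omega\|_\infty\le C|b|(\log2K)^{1/2}$.

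**(F4)** Let $1<\nu<\infty$, and let $e_t(i)$ be finitely many martingale difference sequences for one filtration. Then, with norms taken in $i$,

$$E\Big|\max_k\big|\textstyle\sum_{t\le k}e_t(\cdot)\big|\Big|_\nu^2\le C_\nu E\Big|\big(\textstyle\sum_te_t(\cdot)^2\big)^{1/2}\Big|_\nu^2$$

(Rubio de Francia, 1986; Veraar and Yaroslavtsev, 2019).

**(F5)** Let $F$ be a centered random vector and $\Gamma$ a random matrix with $EF\varphi(F)=E\,\Gamma\nabla\varphi(F)$ for all test functions $\varphi$. Suppose that $E\|\Gamma-\mathrm{Id}\|_{(2)}^2\le S^2$, and that the Fisher information of $F$ relative to $\mathcal N(0,\mathrm{Id})$ is at most $J$. Then the KL divergence of $F$ from $\mathcal N(0,\mathrm{Id})$ is at most $\frac12S^2\log(1+J/S^2)$ (Ledoux, Nourdin and Peccati, 2015). Their assumption of a smooth density is removed by Ornstein–Uhlenbeck smoothing, which preserves both bounds, and lower semicontinuity.

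**Lemma 1.** (i) *Let $A,A'$ be symmetric with operator norms at most $1/2$, and let $L_A$ be the density of $\mathcal N(0,\mathrm{Id}+A)$ relative to $\mathcal N(0,\mathrm{Id})$. Under the latter law,*

$$EL_AL_{A'}\le\exp\big\{\tfrac12\mathrm{tr}AA'+\|A\|_{(4)}^2\|A'\|_{(4)}^2\big\}.$$

(ii) *The $n\times n$ Toeplitz matrix $T_n(g)$ with real symbol $g$ satisfies $\|T_n(g)\|_{(4)}^4\le n\|g\|_4^4$.*

*Proof.* Gaussian integration gives $EL_AL_{A'}=\det(\mathrm{Id}-AA')^{-1/2}$. Expand the logarithm. For $k\ge2$ use $|\mathrm{tr}(AA')^k|\le4^{2-k}\|AA'\|_{(2)}^2$, and then Hölder's inequality.

For (ii), the eigenvalues are the integrals $\int g|v_i|^2$, where $v_i$ are the trigonometric polynomials of an orthonormal eigenbasis. Since $\int|v_i|^2=1$ and $\sum_i|v_i|^2=n$, Jensen's inequality gives the claim. □

### Proof of Theorem 1.

Write $\psi=\psi_{\rm all}$ and $\bar p=\min(p,2)$.

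*Level.* Under $\mathcal M_p$ the summands of $G$ are martingale differences bounded by $|y_t|$. The inequality of von Bahr and Esseen (1965) gives $E|mG|^{\bar p}\le2m\kappa^{\bar p}$. Hence $E|G|\le C\delta$, and a large $\lambda$ gives level $\alpha$.

*Power.* Let $|r|\ge B\psi$ with $B$ large, and regard $r$ as the vector $(r_1,\dots,r_K)$. The estimator $\check r$ is unbiased, and (F1) gives $\mathrm{Var}\langle b,\check r\rangle\le C|b|^2/N$ for every $b$. So, with probability at least $1-\alpha/3$,

$$|\check r-r|\le C(K/N)^{1/2},\qquad|\langle\check r-r,r\rangle|\le C|r|N^{-1/2}\le|r|^2/2.$$

On this event,

$$\theta:=\langle u,r\rangle\ge c\min\{|r|,\ |r|^2(N/K)^{1/2}\}\ge cB\delta. \tag{6.1}$$

The vector $u$ depends on times up to $3N/8$. The other variables in $G$ depend on times after $5N/8$. These two stretches are independent, so we may treat $u$ as fixed.

Put $X_t=\sum_hu_hy_{t-h}$ and $v=\mathrm{Var}X_t\le2$. Let $a_t=\mathrm{Cov}(y_0,X_t)$ and $b_t=\mathrm{Cov}(X_0,X_t)$. Gaussian integration by parts gives $EG=\theta e^{-v/2}\ge\theta/e$, and

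$$\begin{aligned}\mathrm{Cov}(y_0\sin X_0,\,y_t\sin X_t)={}&r_tE(\sin X_0\sin X_t)\\&+e^{-v}\big\{a_ta_{-t}\cosh b_t-\theta(a_t+a_{-t})\sinh b_t+\theta^2(\cosh b_t-1)\big\}.\end{aligned}$$

The first term contributes at most $2m$ to $\mathrm{Var}(mG)$, because $\|T_m(f)\|_{(\infty)}\le2$. For the others, note that $|b_t|\le2$ and $|\sum_hu_he^{ih\omega}|^2\le K$. Parseval's identity then gives $\sum a_t^2\le4$ and $\sum b_t^2\le4K$. Thus $\mathrm{Var}\,G\le C(1+\theta^2K)/N$, and

$$\mathrm{pr}\{G\le\theta/(2e)\}\le C/(N\theta^2)+CK/N\le\alpha/3$$

for $B$ large and $c_0$ small. By (6.1), $\theta/(2e)>\lambda\delta$ for $B$ large.

*Lower bound.* We use Ingster's random signs. Let $\rho=a\psi$ with $0<a<1$. Put $r_0=1$ and $r_h=\rho\xi_h/\sqrt K$ for $1\le h\le K$, and write $g=f-1$. Condition the signs $\xi_h$ on the symmetric event

$$\{\|g\|_4\le4\rho,\ \|g\|_\infty\le1/2\}.$$

This event has probability at least $1/2$, by $E\|g\|_4^4\le48\rho^4$, (F3), and $\psi^2\log N\to0$.

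Let $\bar Q$ be the resulting stationary mixture, observed up to time $n=2N$. We compare it with standard white noise. For two independent draws, $\frac12\mathrm{tr}\,T_n(g)T_n(g')=\sum_h(n-h)r_hr_h'$. By symmetry its exponential may be replaced by its hyperbolic cosine. Removing the conditioning costs a factor of at most four on $\cosh-1$. Lemma 1 therefore gives

$$1+\chi^2\le e^{Cn\rho^4}\big\{1+4(e^{n^2\rho^4/2K}-1)\big\}\le e^{CN^2\rho^4/K}.$$

Convexity and (F1) also give $\mathrm{KL}\le CN\rho^2$. Hence

$$\mathrm{KL}\le CN\min(\rho^2,\ N\rho^4/K)\le Ca^2N\delta^2. \tag{6.2}$$

For $p\ge2$ the right side is $Ca^2$, and a small $a$ proves the lower bound.

For $p<2$ we turn $\bar Q$ into a martingale by rare jumps, in the spirit of Bahadur and Savage (1956). Let $m_t=E_{\bar Q}(y_t\mid y_1,\dots,y_{t-1})$. A law with mean $x$ has KL divergence at least $x^2/2$ from $\mathcal N(0,1)$, so the chain rule gives $\sum_{t\le2N}Em_t^2\le2\,\mathrm{KL}$. By stationarity, $Em_t^2$ is nondecreasing in $t$. Thus (6.2) yields $Em_t^2\le Ca^2\delta^2$ for $t\le N$.

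Fix $0<\eta<1-2\alpha$, take independent Bernoulli variables $\zeta_t$ with mean $\eta/N$, and set

$$y_t'=y_t-m_t\zeta_tN/\eta .$$

These are martingale differences for the filtration of $(y_t,\zeta_t)$, and hence for their own. Their $L^p$ norms are at most

$$\kappa_p+Ca\delta(N/\eta)^{1-1/p}=\kappa_p+Ca\eta^{1/p-1}\le\kappa$$

for small $a$. Since $(y_t')_{t\le N}=(y_t)_{t\le N}$ with probability at least $1-\eta$, no test separates at $\rho$. □

### Proof of Theorem 2.

We compare two periodograms with that of a Gaussian vector with circulant covariance. In this proof $C$ is an absolute constant.

**Lemma 2.** *Let $z$ be a standard complex normal variable, $b\in\mathbb C$ and $\mu=|b|^2$. The chi-square divergence of the law of $|z+b|^2$ from that of $(1+\mu)|z|^2$ satisfies $1+\chi^2\le\exp(\mu^4)$.*

*Proof.* Let $p_b$ and $p_*$ be the densities of $z+b$ and $(1+\mu)^{1/2}z$, and put $x=\mu^2/(1+2\mu)$. Gaussian integration gives

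$$\int\frac{p_b\,p_{be^{i\vartheta}}}{p_*}=(1+x)\exp\big\{-2x+2\sqrt{x(1+x)}\cos\vartheta\big\}.$$

Since $p_*$ is rotation invariant, $1+\chi^2$ is the average of this over $\vartheta$. The average of $e^{2t\cos\vartheta}$ is at most $e^{t^2}$. Hence $1+\chi^2\le(1+x)e^{-x+x^2}\le e^{\mu^4}$. □

**Lemma 3.** *Let $y\sim\mathcal N(0,\Sigma)$ satisfy $EI_j\ge1$ for all $j$. Let $\Sigma_0$ be the circulant matrix with eigenvalues $EI_j$. If $\|\Sigma-\mathrm{Id}\|_{(4)}$ is below an absolute constant, the periodogram laws under $\Sigma$ and $\Sigma_0$ satisfy $\chi^2\le C\|\Sigma-\mathrm{Id}\|_{(4)}^4$.*

*Proof.* Let $U$ be a uniform random real orthogonal circulant matrix. It multiplies $d_j$ by $\zeta_j$, where $\zeta_{N-j}=\bar\zeta_j$. For $0\le j\le N/2$ the $\zeta_j$ are independent. They are signs for $j\in\{0,N/2\}$ and uniform phases otherwise. The vector $Uy$ has the same periodogram as $y$, and $EU\Sigma U^T=\Sigma_0$.

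Put $A=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. By convexity, $\|\Sigma_0-\mathrm{Id}\|_{(4)}\le\|\Sigma-\mathrm{Id}\|_{(4)}$. Hence $\|A\|_{(4)}\le2\|\Sigma-\mathrm{Id}\|_{(4)}$.

The matrices $U$ form a group and commute with $\Sigma_0$. So Lemma 1(i) bounds the divergence of the law of $Uy$ from $\mathcal N(0,\Sigma_0)$:

$$1+\chi^2\le\exp(\|A\|_{(4)}^4)\,Ee^{W/2},\qquad W=\mathrm{tr}(AUAU^T).$$

In the Fourier basis, $A$ has entries $A_{jk}$ with zero diagonal, and $W=\sum_{j\ne k}|A_{jk}|^2\zeta_j\bar\zeta_k$. Each product $\zeta_j\bar\zeta_k$ is a nontrivial character of the group, and each character occurs at most twice. Thus $EW=0$ and

$$EW^2\le2\sum_{j,k}|A_{jk}|^4\le2\sum_j\{(A^2)_{jj}\}^2\le2\|A\|_{(4)}^4 .$$

Expanding the exponential and using (F2) gives $Ee^{W/2}\le1+CEW^2$. Passing to the periodogram cannot increase the divergence. □

*The null law.* Write $\psi=\psi_{\rm per}$, $L=K+1$ and $v=a\psi N/L$, where $0<a\le\eta$ is small. Let $\tau$ be uniform modulo $N$. Put $\sigma_t^2=1+v$ if $t-\tau\in\{0,\dots,K\}$ modulo $N$, and $\sigma_t^2=1$ otherwise. This volatility model is stationary and ergodic.

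The sample has the law of white noise plus independent $\mathcal N(0,v)$ variables $\beta_0,\dots,\beta_K$, placed at the times $\tau,\dots,\tau+K$ modulo $N$. By Minkowski's inequality,

$$(E|y_t|^p)^{1/p}\le\kappa_p\{1+v^{1/2}(L/N)^{1/p}\}\le\kappa_p(1+a^{1/2})\le\kappa. \tag{6.3}$$

If $\gamma$ is replaced by $1$, then also $v\le a\le\eta$.

*The alternative.* Put $B_h=\sum_{i=0}^{K-h}\beta_i\beta_{i+h}$. For every $\tau$, the periodogram of the burst is

$$\mu_j=N^{-1}\sum_{|h|\le K}B_{|h|}e^{ih\omega_j}\ge0 .$$

Define $r_0=1+B_0/N$, $r_h=B_h/(N-h)$ for $1\le h\le K$, and $r_h=0$ for $h>K$. Let $g=f-1$.

The variables $B_h$, $h\ge1$, are centered and uncorrelated, with variances $v^2(L-h)$. Also $EB_0^2\le3v^2L^2$. Hence each $g(\omega)$ and each $\mu_j$ has $L^2$ norm at most $Ca\psi$. By (F2) and Markov's inequality, outside an event of probability $Ca^2$,

$$N\|g\|_4^4+\sum_j\mu_j^4\le a^2N\psi^4\le a^2. \tag{6.4}$$

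Then $|r|\le\|g\|_4\le\psi$, and (F3) gives $\|g\|_\infty\le Ca^{1/2}\le1/2$.

The polynomial $\sum_{h\ge1}B_h^2$ has mean at least $v^2L^2/4$. By (F2), $|r|\ge c\psi$ outside an event of probability $\eta/2$, where $c$ depends on $a$ and $\eta$. Call $\beta$ *good* if this and (6.4) both hold. A good $\beta$ defines a process $Q_\beta\in\mathcal A(K,c\psi)$.

*Comparison.* Fix $\tau$ and a good $\beta$. Let $\Pi$ be the periodogram law of the centered Gaussian vector whose covariance is circulant with eigenvalues $1+\mu_j$. Under $Q_\beta$,

$$EI_j=\sum_{|h|\le K}(1-|h|/N)r_he^{ih\omega_j}=1+\mu_j .$$

By Lemma 1(ii), Lemma 3 and (6.4), the periodogram law under $Q_\beta$ is within $Ca$ of $\Pi$ in total variation.

Under the null law given $(\tau,\beta)$, the ordinates with $0\le j\le N/2$ are independent, as they are under $\Pi$. By Lemma 2 and (6.4), those with $0<j<N/2$ contribute at most $a^2$ to the KL divergence. There are at most two others, and each contributes at most $C\mu_j^{1/2}\le Ca^{1/4}$ to the total variation.

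Averaging over $(\tau,\beta)$ gives (3.1) with error $\eta/2+Ca^{1/4}$. This is at most $\eta$ for small $a$. □

### Proof of Theorem 3.

Put $q=p/2\in[4/3,2]$. Let $q'$ be its conjugate exponent, and define $\bar q$ by $1/\bar q=2/q-1$.

*Truncation.* Work under a law in $\mathcal M_p$, and let $E_{t-1}$ denote conditional expectation given the past. Put $M=\kappa(4N/\alpha)^{1/p}$. Let $\Omega_t$ be the predictable event

$$\sum_{s<t}|y_s|^p\le M^p,\qquad\sum_{s\le t}E_{s-1}|y_s|^p\le M^p .$$

Define

$$x_t=M^{-1}y_t1\{|y_t|\le M\}1_{\Omega_t},\qquad b_t=E_{t-1}x_t,\qquad w_t=x_t^2+|b_t|,$$

and set these equal to zero outside $\{1,\dots,N\}$.

By Markov's inequality, $y=Mx$ with probability at least $1-\alpha/2$. The events $\Omega_t$ decrease, so $\sum|x_t|^p\le2$. Since $E_{t-1}y_t=0$, we have $|b_t|\le1_{\Omega_t}M^{-p}E_{t-1}|y_t|^p$, so $\sum|b_t|\le1$. Consequently

$$|w|_q\le3\quad\text{almost surely},\qquad Ew_t\le2N^{-2/p}. \tag{6.5}$$

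For $\nu\ge2$ and predictable arrays $\xi_t(i)$ we have

$$E\Big|\max_k\big|\textstyle\sum_{t\le k}x_t\xi_t(\cdot)\big|\Big|_\nu^2\le C_\nu E\Big|\textstyle\sum_tw_t\xi_t(\cdot)^2\Big|_{\nu/2}. \tag{6.6}$$

Indeed, (F4) applies to the martingale differences $x_t-b_t$, whose squares are at most $2w_t$. For the remaining part, $(\sum|b_t\xi_t|)^2\le\sum|b_t|\xi_t^2$.

The next lemma controls quartic forms by applying (6.6) three times. Fix $n\ge N$, signs $e_2,e_3,e_4$, and a nonempty set $\Lambda\subset\mathbb Z_n$. With congruences modulo $n$, put

$$S_l(i)=\sum_{\substack{t_4<t_3\le l\\ e_3t_3+e_4t_4\equiv i}}x_{t_3}x_{t_4},\qquad S^*(i)=1_\Lambda(i)\max_l|S_l(i)|.$$

For deterministic integers $l(t_1,t_2)<t_2$, put

$$Z=\sum_{\substack{t_2<t_1\\ t_1+e_2t_2\in\Lambda}}x_{t_1}x_{t_2}\,S_{l(t_1,t_2)}(t_1+e_2t_2).$$

**Lemma 4.** *We have $E|S^*|_{q'}^2+EZ^2\le C(\#\Lambda)^{3-8/p}$.*

*Proof.* Given $i$ and $t_3$, there is at most one $t_4$. So, when (6.6) is applied to $S$, the sum on its right is bounded by a convolution on $\mathbb Z_n$ of two copies of $w$, possibly reflected. By Young's inequality this convolution has $\ell^{\bar q}$ norm at most $9$. Since $2/q'-1/\bar q=3-8/p\ge0$, Hölder's inequality bounds its $\ell^{q'/2}$ norm on $\Lambda$ by $9(\#\Lambda)^{3-8/p}$. Taking $\nu=q'$ proves the first bound.

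Write $Z=\sum_tx_tY(t)$, where $Y(t_1)$ is the sum over $t_2$. Apply (6.6) to $Y$, with $t_2$ as time and $\nu=2q'$. The sum on the right is bounded by a convolution of $w$, possibly reflected, with $(S^*)^2$. Since $1+1/q'=1/q+2/q'$, Young's inequality gives

$$E|Y|_{2q'}^2\le CE\big(|w|_q\,|(S^*)^2|_{q'/2}\big)\le CE|S^*|_{q'}^2 .$$

Finally, $Y(t)$ is predictable. The scalar case of (6.6) and Hölder's inequality give

$$EZ^2\le CE\sum_tw_tY(t)^2\le CE|Y|_{2q'}^2 .\qquad\square$$

*Level of the selection rule.* Let $C_h=\sum_tx_tx_{t-h}$. For $k<N$,

$$\sum_{h=1}^kC_h^2=\Delta_k+2\sum_t\sum_{h=1}^k\sum_{g\ge1}x_tx_{t-h}x_{t-g}x_{t-g-h},\qquad\Delta_k=\sum_{h=1}^k\sum_tx_t^2x_{t-h}^2 .$$

The inequalities of Young and Hölder give $\Delta_k\le9k^{1-1/\bar q}=9k^{2\gamma}$. Split the triple sum into three parts. In Lemma 4 take $n=2N$, $\Lambda=\{1,\dots,k\}$ and $(e_2,e_3,e_4)=(-1,1,-1)$.

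- The terms with $g=h$ total at most $\Delta_k$, since $2|x_tx_{t-2h}|\le x_t^2+x_{t-2h}^2$.
- The terms with $g>h$ form a sum $Z$ with $l=t_2-1$.
- The terms with $g<h$ form the difference of two such sums, with $l=t_2-1$ and $l=t_1-k-1$.

Hence

$$\sum_{h=1}^kC_h^2\le27k^{2\gamma}+R_k,\qquad E|R_k|\le Ck^{2\gamma-1/2}.$$

For the terms that wrap around the circle, (6.6) and (6.5) give

$$E\sum_{h=1}^kC_{N-h}^2\le CE\Big(\sum_{t>N-k}w_t\Big)\Big(\sum_{t\le k}w_t\Big)\le Ck^{\gamma+1}N^{-2/p}=Ck^{2\gamma}(k/N)^{2/p}.$$

Both $k^{-1/2}$ and $(k/N)^{2/p}$ have bounded sums over the powers of two below $N$. By monotonicity in $k$,

$$E\max_{1\le k\le N/2}k^{-2\gamma}\sum_{h=1}^k(C_h+C_{N-h})^2\le C .$$

When $y=Mx$ we have $\tilde r_h=M^2(C_h+C_{N-h})/N$, and $M^4/N^2=CN^{-2\gamma}$. Therefore $\mathrm{pr}(\hat k\ge1,\ y=Mx)\le C/\lambda$.

*Level of the quartic statistic.* When $y=Mx$,

$$N^2M^{-4}D=\sum_{i+j\equiv k+l\ (\mathrm{mod}\ N)}x_ix_jx_kx_l-2|x|^4 .$$

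Use Lemma 4 with $n=N$ and $\Lambda=\mathbb Z_N$. The solutions of the congruence are of four kinds.

- Those with $\{i,j\}=\{k,l\}$ contribute $2|x|^4-\sum x_t^4$. In all other solutions the two sets are disjoint.
- Those with $i=j\ne k=l$ contribute at most $\sum x_t^4$.
- Those with exactly one of $i=j$ and $k=l$ contribute $4\sum_ix_i^2S_N(2i)$, with $e_3=e_4=1$. By Hölder's inequality this is at most $C|S^*|_{q'}$.
- Those with four distinct indices $t_1>t_2>t_3>t_4$ contribute eight times the total of three sums $Z$. These correspond to $t_1+t_2\equiv t_3+t_4$ and $t_1-t_2\equiv\pm(t_3-t_4)$.

The right side is thus bounded above by a nonnegative variable with mean at most $CN^{3/2-4/p}$. Hence $\mathrm{pr}(D>\lambda N^{-1/2},\ y=Mx)\le C/\lambda$. For large $\lambda$, the test (2.3) has level $\alpha$.

*Power.* Under $\mathcal A(K,\rho)$ we have $E\tilde r_h=(1-h/N)r_h$ for $h\le K$, and $\mathrm{Var}\,\tilde r_h\le C/N$ by (F1). So, with probability at least $1-\alpha$,

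$$\Big(\sum_{h=1}^K\tilde r_h^2\Big)^{1/2}\ge\tfrac78|r|-C(K/N)^{1/2}. \tag{6.7}$$

Since $\gamma\le1/2$, this forces $\hat k\ge1$ when $|r|\ge B(K/N)^\gamma$ and $B$ is large.

Each $d_j$ is a centered complex Gaussian variable, so $EI_j^2\ge2(EI_j)^2$. Parseval's identity then gives

$$ED\ge2\sum_{h=0}^{N-1}(E\tilde r_h)^2-2E\tilde r_0^2\ge4\sum_{h=1}^K(E\tilde r_h)^2-C/N\ge3|r|^2-C/N .$$

The gradient of $D$ in $y$ satisfies $|\nabla D|^2\le CN^{-2}\sum_jI_j^3$. By the Gaussian Poincaré inequality, $\mathrm{Var}\,D\le C/N$. Thus $D>\lambda N^{-1/2}$ with probability at least $1-\alpha$ when $|r|\ge BN^{-1/4}$ and $B$ is large. □

### Proof of Theorem 4.

Let $F=N^{1/2}(\hat r_0,\dots,\hat r_H)$, $d=H+1$ and $\epsilon=(d^2N^{-1}\log N)^{1/2}$.

**Lemma 5.** *Let $y\sim\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/2,2]$. If $\epsilon$ is small enough, the law of $F$ is within $C\epsilon$ in total variation of the normal law with the same mean and covariance.*

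*Proof.* Write $y=\Sigma^{1/2}z$ and $F_h=z^TA_hz$, with $A_h$ symmetric. Then $\|A_h\|_{(\infty)}\le2N^{-1/2}$. Put $A_u=\sum u_hA_h$. The covariance $V$ of $F$ satisfies $u^TVu=2\|A_u\|_{(2)}^2$. Hence

$$\lambda_{\min}(\Sigma)^2V_*\preceq V\preceq\lambda_{\max}(\Sigma)^2V_*,\qquad V_*=\mathrm{diag}(2,\,1-1/N,\dots,1-H/N). \tag{6.8}$$

Let $\Gamma_{hk}=2z^TA_hA_kz$. Integration by parts gives $E(F-EF)\varphi(F)=E\,\Gamma\nabla\varphi(F)$. Moreover $E\Gamma=V$, and $\mathrm{Var}\,\Gamma_{hk}\le C/N$ by (F1). So (F5) applies to $V^{-1/2}(F-EF)$ with $S^2=Cd^2/N$. It remains to bound the Fisher information by a power of $N$.

For a unit vector $u$, we have $\|A_u\|_{(2)}^2\ge1/16$ and $\|A_u\|_{(\infty)}^2\le4d/N\le1$. Thus at least $k=\lceil N/(128d)\rceil$ eigenvalues of $A_u$ have square at least $1/(32N)$. It follows that

$$\mathrm{pr}(|A_uz|\le2x)\le(CxN^{1/2})^k .$$

For $x\le N^{-2}$, take an $x^2$-net of the unit sphere with at most $x^{-3d}$ points. The map $u\mapsto|A_uz|$ has Lipschitz constant at most $|z|$. Therefore

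$$\mathrm{pr}\Big(\min_{|u|=1}|A_uz|\le x\Big)\le x^{k/2-3d}+\mathrm{pr}(|z|>1/x)\le Cx^{20},$$

because $k\ge6d+40$ for small $\epsilon$. As $\lambda_{\min}(\Gamma)=2\min_u|A_uz|^2$, we obtain $E\lambda_{\min}(\Gamma)^{-8}\le CN^{32}$.

The vector fields $U_h=\sum_l(\Gamma^{-1})_{hl}A_lz$ satisfy $U_h\cdot\nabla F_l=1\{h=l\}$. Hence

$$E\,\partial_h\varphi(F)=E\,\varphi(F)\,(z\cdot U_h-\mathrm{div}\,U_h).$$

The last factor is bounded by $N^C(1+|z|^2)\{1+\lambda_{\min}(\Gamma)^{-2}\}$. The moment bound justifies this integration by parts, on replacing $\Gamma$ by $\Gamma+x\,\mathrm{Id}$ and letting $x\to0$. It also shows that the Fisher information is at most a fixed power of $N$. Now (F5) gives $\mathrm{KL}\le C\epsilon^2$. □

*The null law.* Let $L=K+1$ and $\sigma_t^2=1+a\xi_{\lfloor(t+\tau)/L\rfloor}$. Here the $\xi_i$ are independent signs, and $\tau$ is an independent uniform variable on $\{0,\dots,K\}$. This volatility model is stationary and ergodic. Define the $d\times d$ matrices

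$$V_0=\mathrm{diag}(2,1,\dots,1),\qquad V_1=a^2\,\mathrm{diag}\big(2,\,(1-1/L)_+,\dots,(1-H/L)_+\big).$$

Given $\sigma$, the mean of $F$ is $m_\sigma=(N^{1/2}\bar\sigma^2,0,\dots,0)$, where $\bar\sigma^2=N^{-1}\sum\sigma_t^2$. Its covariance $V_\sigma$ is diagonal, with entries $2N^{-1}\sum\sigma_t^4$ and $N^{-1}\sum_{t\le N-h}\sigma_t^2\sigma_{t+h}^2$.

Given $\tau$, each entry depends on at most $N/L+2$ signs, and one sign changes it by at most $CL/N$. Its conditional variance is therefore at most $CL/N$. Its conditional mean is within $CH/N$ of the corresponding entry of $V_0+V_1$. Hence $E\|V_\sigma-V_0-V_1\|_{(2)}^2\le CH^2/N$. By Lemma 5 and (F1), the null law of $F$ is within $C\epsilon$ of the mixture over $\sigma$ of $\mathcal N(m_\sigma,V_0+V_1)$.

*The alternative.* Draw $Z\sim\mathcal N(0,V_1)$ independently of $\sigma$. Put

$$r_0=\bar\sigma^2+N^{-1/2}Z_0,\qquad r_h=N^{1/2}Z_h/(N-h)\quad(1\le h\le K),$$

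and $r_h=0$ for $h>K$. By (F3), $E\|f-1\|_\infty\le C(KN^{-1}\log N)^{1/2}$. By (F2), $|r|\ge c(K/N)^{1/2}$ outside an event of probability $\eta/2$. So $r$ defines a member of $\mathcal A(K,c\sqrt{K/N})$ with probability at least $1-\eta/2-C\epsilon$.

Under this process $EF=m_\sigma+Z$, and (6.8) gives

$$\|V-V_0\|_{(2)}\le Cd^{1/2}(\|f-1\|_\infty+H/N).$$

The expectation of the right side is at most $C\epsilon$. By Lemma 5 and (F1), the law of $F$ is on average within $C\epsilon$ of $\mathcal N(m_\sigma+Z,V_0)$. Integrating out $Z$ gives $\mathcal N(m_\sigma,V_0+V_1)$, as for the null law. This proves the inequality once $c_1$ is so small that $C\epsilon\le\eta/2$.

For small $a$ the null law belongs to $\mathcal M_p$, which gives the lower bound on $\rho_H$. For $p\ge4$, orthogonality of martingale differences gives $E\sum_{h=1}^K\hat r_h^2\le\kappa^4K/N$ on $\mathcal M_p$. The bound (6.7) also holds for $\hat r_h$. Rejecting when this sum exceeds $\kappa^4K/(\alpha N)$ gives the upper bound. □

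### Proof of Corollary 2.

Let $\psi(K)$ denote $\psi_{\rm all}$ or $\psi_{\rm per}$. Take the largest $K$ with $K^s\psi(K)\le R$. Then $K=o(N)$ and $\psi(K)\asymp K^{-s}$, and solving this relation gives the stated rates.

The alternatives used in the lower bounds of Theorems 1 and 2 have $|r|\le\psi(K)$. They therefore satisfy (4.1).

Conversely, (4.1) and $|r|\ge B\psi(K)$ imply $(\sum_{h=1}^Kr_h^2)^{1/2}\ge(B-C)\psi(K)$. The power arguments apply to this truncated norm, since they used the vanishing of later autocovariances only twice.

First, the two stretches in the proof of Theorem 1 were independent. Their cross-covariance now has squared Frobenius norm at most $N\sum_{h>N/4}r_h^2\le CN^{1-2s}\to0$. By (F1) they are independent up to a vanishing error in total variation.

Second, $E\tilde r_h$ now has the extra term $(h/N)r_{N-h}$. Over $h\le K$ these terms have Euclidean norm at most $CN^{-s}=o(\psi(K))$. □

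### Proof of Corollary 3.

In the proof of Theorem 2, the law of the periodogram does not depend on $\tau$. Take $\tau$ uniform on the integers in $(N/2,3N/4]$, and use one burst without periodic repetition. Then (6.3) holds with $5a$ in place of $a$.

Let $\eta$, and hence $a$, tend to zero slowly enough that $c\psi_{\rm per}\ge\rho_N$. We obtain null laws $P_N$ with $E_{P_N}\phi_N\to1$, under which $\sigma_t=1$ for $t\le N/2$.

Suppose that the volatility has been defined up to time $N_k$. The law of $(y_1,\dots,y_{N_k})$ then has a fixed density $\ell$ relative to standard white noise. For $N>2N_k$, continue it independently according to $P_N$. The acceptance probability is

$$E_{P_N}\big[\ell(y_1,\dots,y_{N_k})(1-\phi_N)\big].$$

This tends to zero, because $\ell$ is integrable and its law under $P_N$ does not depend on $N$. Choose $N_{k+1}$ so that it is below $1/(k+1)$, and proceed by induction. □
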